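\documentclass[reqno]{amsart}
\usepackage{amssymb,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{notation}{Notation}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\WF}{WF}

\begin{document}
\title[An F. and M. Riesz theorem for self-similar measures]{An F. and M. Riesz theorem for self-similar measures, peak sets in the polydisk, and totality in IFS $L^2$ spaces}
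\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the F. and M. Riesz theorem, the exponentials with nonnegative frequencies are total in $L^2(\mu)$ whenever $\mu$ is a singular measure on the circle. This fails in higher dimensions. We show that, for self-similar measures, the failure is caused by straight lines alone. Under the open set condition, such a measure is singular to all measures annihilating the polydisk algebra if and only if it is not locally translation invariant in any direction with nonnegative coordinates. The dimension, ratios, rotations and weights are arbitrary. The proof identifies the wave front set of the measure as a linear subspace. Applications include a characterization of the planar self-similar peak-interpolation sets, and an exact totality criterion for Sierpinski sponges. The latter disproves both implications of a conjecture of Jorgensen, Song and Tian.
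\end{abstract}

\keywords{F. and M. Riesz theorem, iterated function system, self-similar measure, polydisk algebra, peak-interpolation set, wave front set, Sierpinski sponge}
\maketitle
\tableofcontents

\section{Introduction}

We ask when the exponentials $e_n(x)=e^{2\pi i n\cdot x}$, $n\in\N_0^d$, are total in $L^2(\mu)$, for a fractal measure $\mu$. Totality is a prerequisite for the Fourier expansions produced by the Kaczmarz algorithm \cite{KM,HW}. For $d=1$ it holds for all singular measures. Jorgensen, Song and Tian \cite{JST} asked what should replace this fact when $d\ge2$. They proved totality for \emph{slice singular} measures, those with a singular marginal and singular conditional measures. They also conjectured a necessary and sufficient condition for the measures of affine iterated function systems (IFS).

\medskip\noindent\textbf{\emph{Organization and main results.}}\medskip

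Sections \ref{sec:RS} and \ref{sec:WF} set up the problem and the tools. Our main results are Theorems \ref{thm:WF} and \ref{thm:main}, on self-similar measures with the open set condition. The first describes the directions in which a measure that is not singular to such a measure can have rapid Fourier decay. The second is the resulting F. and M. Riesz theorem, with a necessary and sufficient geometric condition. Its conclusion is stronger than totality: the measure is carried by sets on which every continuous function extends to the polydisk algebra. No hypothesis on marginals or slices is made.

Section \ref{sec:tan} has two complements. Theorem \ref{thm:rot} allows arbitrary overlaps when the IFS has enough rotations. Theorem \ref{thm:por} and Corollary \ref{cor:set} deal with sets rather than measures. In Section \ref{sec:sponge} we determine exactly when totality holds for systems with a diagonal integer matrix and integer digits (Theorems \ref{thm:lat} and \ref{thm:dig}). This is the setting of the examples in \cite{JST}, and it is where we settle the conjecture.

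\section{Riesz singular measures}\label{sec:RS}

\begin{notation}
Set $\T^d=\R^d/\Z^d$, $Q=(0,\infty)^d$ and $\one=(1,\dots,1)$. Open balls are written $\B(x,r)$, and $\B_r=\B(0,r)$. The Fourier transform is $\widehat\nu(\xi)=\int e^{-2\pi i\xi\cdot x}d\nu(x)$. The image of a measure $\nu$ under a map $h$ is $h\nu$. Cones are invariant under multiplication by positive scalars.

A finite measure $\mu$ on $\R^d$ has an image $\mu_\T$ on $\T^d$, and totality always refers to $L^2(\mu_\T)$. This space is $L^2(\mu)$ if $\mu$ lives on $[0,1]^d$ and does not charge two opposite faces. A measure $\nu$ on $\T^d$ has a periodic lift $\widetilde\nu$ to $\R^d$. Note that $\mu_\T\perp\nu$ if and only if $\mu\perp\widetilde\nu$.
\end{notation}

The \emph{polydisk algebra} $A$ is the closed span of $\{e_n\}_{n\in\N_0^d}$ in $C(\T^d)$. Let $A^\perp$ be the space of complex measures annihilating $A$. It is translation invariant. If $\nu\in A^\perp$, then the Fourier transform of $\widetilde\nu$ vanishes on the open cone $-Q$.

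\begin{defn}
A finite positive measure $\mu$ on $\T^d$ is \emph{Riesz singular} if $\mu\perp\nu$ for every $\nu\in A^\perp$. A measure on $\R^d$ is Riesz singular if its image on $\T^d$ is.
\end{defn}

The classical F. and M. Riesz theorem says that, for $d=1$, every singular measure is Riesz singular.

A compact set $E\subset\T^d$ is a \emph{peak-interpolation set} if every nonzero $f\in C(E)$ extends to some $F\in A$ with $|F|<\max_E|f|$ on the rest of the closed polydisk. By Bishop's theorem \cite[Theorem 6.1.2]{Ru}, this holds if and only if $|\nu|(E)=0$ for all $\nu\in A^\perp$. The next proposition is a standard duality argument.

\begin{prop}\label{prop:RS}
For a finite positive measure $\mu$ on $\T^d$, the following are equivalent:
\begin{enumerate}
\item $\mu$ is Riesz singular.
\item There are uniformly bounded $f_k\in e_{k\one}A$ with $f_k\to1$ $\mu$-a.e.
\item $\mu$ is carried by a countable union of peak-interpolation sets.
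\end{enumerate}
They imply that $\{e_n\}_{n\in\N_0^d}$ is total in $L^2(\mu')$, for every finite measure $\mu'$ that is absolutely continuous with respect to a countable sum of translates of $\mu$.
\end{prop}

\begin{proof}
(i)$\Rightarrow$(ii). For $g\in L^2(\mu)$, the norm of $g\mu$ as a functional on $A$ is $\inf_{\nu\in A^\perp}\|g\mu+\nu\|=\|g\|_{L^1(\mu)}$. Hence no functional on $L^2(\mu)$ separates $e_{-k\one}$ from the unit ball of $A$. Choose $g_k$ in this ball with $\|g_k-e_{-k\one}\|_{L^2(\mu)}\le2^{-k}$, and set $f_k=e_{k\one}g_k$.

(ii)$\Rightarrow$(iii). Let $\nu\in A^\perp$. If $\psi$ is a trigonometric polynomial, then $\psi f_k\in A$ for large $k$, so $\int\psi f_k\,d\nu\to0$. By density this holds for all $\psi\in L^1(|\nu|)$. Dominated convergence then shows that $\{f_k\to1\}$ is $|\nu|$-null. So all compact subsets of this set are peak-interpolation sets.

(iii)$\Rightarrow$(i) follows from Bishop's theorem.

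Finally, $\mu'$ is Riesz singular along with $\mu$. If $g\in L^2(\mu')$ is orthogonal to all $e_n$, $n\in\N_0^d$, then $\overline g\mu'\in A^\perp$, and so $g=0$.
\end{proof}

\section{Wave front sets and supports}\label{sec:WF}

\emph{Literature guide}: The slice method of \cite{JST} was developed further in \cite{BHJW,BGHJ}, always through disintegration along coordinate directions. For peak-interpolation sets, the classical criteria are Forelli's covering condition by thin strips and its consequences \cite[Chapter 6]{Ru}, and tangency conditions for smooth manifolds \cite{Sa}; see also \cite{Be}. Wave front sets were brought into F. and M. Riesz theory by Brummelhuis \cite{Br}. Blowing up a measure with a constrained spectrum is the method of \cite{AW,DR}. The ingredient that we add is Kashiwara's theorem, applied to differences of blow-ups of a self-similar measure.

\medskip\noindent\textbf{Preliminaries}\medskip

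Let $u$ be a distribution on $\R^d$. A vector $\xi\neq0$ lies outside $\WF_x(u)$ if $\widehat{\chi u}$ decreases rapidly in an open cone containing $\xi$, for some $\chi\in C_c^\infty$ with $\chi(x)\ne0$. The set of pairs $(x,\xi)$ with $\xi\in\WF_x(u)$ is closed in $\R^d\times(\R^d\setminus\{0\})$. The analytic wave front set $\WF^a_x(u)$ contains $\WF_x(u)$.

A vector $\eta\neq0$ is an \emph{exterior normal} to a closed set $F$ at $x\in F$ if $\B(x+\eta,|\eta|)\cap F=\emptyset$. We use two known facts.

\begin{thm}\label{thm:HK}
\begin{enumerate}
\item If $u$ is tempered and $\widehat u$ is supported in a closed cone $\Sigma$, then $\WF^a_x(u)\subset\Sigma$ for all $x$.
\item \textup{(H\"ormander, Kashiwara)} If $\eta$ is an exterior normal to $\supp u$ at $x$, then $\WF^a_x(u)\cup\{0\}$ is invariant under translation by $\R\eta$. In particular $\pm\eta\in\WF^a_x(u)$.
\end{enumerate}
\end{thm}

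Part (i) is \cite[Lemma 8.4.17]{Ho}. Part (ii) combines the microlocal Holmgren theorem with Kashiwara's ``watermelon theorem'' \cite[Theorems 8.5.6 and 9.6.6]{Ho}. Both are also stated in \cite[Section 1.2]{DKSU} for half-spaces, to which the case of a ball reduces by an inversion.

The next lemma is a special case of the viability theorem \cite[Chapter 4]{CLSW}.

\begin{lem}\label{lem:via}
Let $F\subset\R^d$ be closed, and let $\Delta\neq\emptyset$ be compact and convex. Suppose that for every exterior normal $\eta$ to $F$ there is $v\in\Delta$ with $v\cdot\eta\le0$. Then every $x\in F$ is the initial point of a curve $\gamma:[0,1]\to F$ with $\gamma(t)-\gamma(s)\in(t-s)\Delta$ for $s<t$.
\end{lem}

\begin{proof}
Fix $n$ and set $y_0=x$. Given $y_j$, let $z_j$ be a nearest point of $F$. Then $y_j-z_j$ is zero or an exterior normal. Choose $v_j\in\Delta$ with $v_j\cdot(y_j-z_j)\le0$, and set $y_{j+1}=y_j+v_j/n$. We get
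\[
\dist(y_{j+1},F)^2\le|y_{j+1}-z_j|^2\le\dist(y_j,F)^2+C/n^2 .
\]
So the polygon $y_0,\dots,y_n$ stays within $O(n^{-1/2})$ of $F$. Let $n\to\infty$ and apply the Arzel\`a--Ascoli theorem.
\end{proof}

\section{Self-similar IFS measures}\label{sec:ss}

Let $B$ be a finite alphabet with at least two letters. For $b\in B$ let $\tau_b(x)=r_bO_bx+t_b$, where $0<r_b<1$ and $O_b$ is orthogonal. Fix weights $p_b>0$ with sum $1$. The \emph{self-similar measure} is the probability measure with
\[
\mu=\sum_{b\in B}p_b\,\tau_b\mu .
\]
Its support $K$ is the attractor. For a word $w=b_1\cdots b_n$ set $\tau_w=\tau_{b_1}\circ\cdots\circ\tau_{b_n}$, and let $r_w$, $O_w$, $p_w$ be the corresponding products. The closure $G$ of the set of all $O_w$ is a compact group.

The \emph{open set condition} (OSC) holds if there is a nonempty open set $U$ such that the sets $\tau_b(U)$ are disjoint subsets of $U$.

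\begin{defn}
A vector $v\in\R^d$ is \emph{flat} for $\mu$ if the distributional derivative $\partial_v\mu$ vanishes on some open set that meets $K$.
\end{defn}

\begin{thm}\label{thm:WF}
Let $\mu$ be a self-similar measure with the OSC. Its flat vectors form a $G$-invariant subspace $V$, and $\partial_v\mu=0$ for all $v\in V$ on one open set of full measure. If $\nu$ is any complex Radon measure on $\R^d$, and $x$ is in the support of its $\mu$-absolutely continuous part, then
\[
V^\perp\setminus\{0\}\subset\WF_x(\nu).
\]
\end{thm}

The inclusion is an equality for $\nu=\mu$ and $\mu$-almost every $x$. If $V=\{0\}$, the theorem says that a finite measure whose Fourier transform decays rapidly in one open cone, however narrow, is singular to $\mu$.

\begin{thm}\label{thm:main}
Let $\mu$ be a self-similar measure with the OSC. The following are equivalent:
\begin{enumerate}
\item No nonzero flat vector lies in $[0,\infty)^d$.
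\item $\mu$ is Riesz singular.
\item $\mu_\T$ is carried by a countable union of peak-interpolation sets.
\item $\{e_n\}_{n\in\N_0^d}$ is total in $L^2(\mu')$, for every finite measure $\mu'$ that is absolutely continuous with respect to a countable sum of translates of $\mu_\T$.
\end{enumerate}
\end{thm}

The proofs occupy the rest of this section.

\subsection{The blow-up and its spectrum}

By Schief's theorem \cite{Sc}, we may assume that $U$ is bounded and meets $K$. Write $U_w=\tau_w(U)$. Choose a nonempty word $a$ with $\tau_a(K)\subset U$. Almost every infinite word contains $a$, so $\mu(U)=1$. It follows that
\begin{equation}\label{eq:cyl}
\mu|_{U_w}=p_w\,\tau_w\mu\quad\text{for all words }w.
\end{equation}
The fixed point of $\tau_a$ lies in $K\cap U$. Theorem \ref{thm:WF} is unchanged by translations and dilations, so in proving it we assume that this point is $0$ and that $\B_4\subset U$.

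For $0<\rho<1$, let $\W_\rho$ be the set of words $w$ with $r_w\le\rho$ that have no proper prefix with this property. For these words $r_w\ge r_{\min}\rho$, where $r_{\min}=\min_br_b$. The sets $U_w$, $w\in\W_\rho$, are disjoint and have total measure $1$. Since they contain the balls $\B(\tau_w(0),4r_w)$, a volume count gives
\begin{equation}\label{eq:pack}
\sum_{w\in\W_\rho}(1+|\tau_w^{-1}x|)^{-d-1}\le C\qquad(x\in\R^d,\ 0<\rho<1).
\end{equation}

The sets $\tau_a^{-k}(U)$ increase to $\R^d$. By \eqref{eq:cyl}, there is a Radon measure $m$ that equals $p_a^{-k}\tau_a^{-k}\mu$ on $\tau_a^{-k}(U)$ for every $k$. With $\alpha=\log p_a/\log r_a$, it satisfies
\begin{equation}\label{eq:m}
m|_U=\mu,\qquad p_a^{-1}\tau_a^{-1}m=m,\qquad m(\B_R)\le CR^\alpha\quad(R\ge1).
\end{equation}
Let $\Sigma$ be the smallest closed $G$-invariant cone containing $\supp\widehat m$. By a \emph{copy} of $\mu$ we mean $h\mu$, where $h$ is a similarity with orthogonal part in $G$.

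\begin{lem}\label{lem:blow}
Let $\nu$ be a complex Radon measure. If $x$ is in the support of the absolutely continuous part of $\nu$ with respect to a copy of $\mu$, then $\Sigma\setminus\{0\}\subset\WF_x(\nu)$.
\end{lem}

\begin{proof}
Since $\Sigma$ is a $G$-invariant cone, we may assume that the copy is $\mu$. After multiplying by a cutoff function, it is enough to prove the following. If $\nu$ is finite and not singular to $\mu$, and $\widehat\nu$ decreases rapidly in an open cone $\Gamma$, then $\Gamma\cap\Sigma=\emptyset$.

\emph{First blow-up.} Write $\nu=f\mu+\nu_s$ with $\nu_s\perp\mu$. By Lusin's theorem, there is a compact set $E$ with $\mu(E)>0$ and $|\nu_s|(E)=0$, on which $f$ is continuous and has no zeros. Let $\W'_\rho$ consist of the $w\in\W_\rho$ with $U_w\cap E\ne\emptyset$. For each of them let $c_w$ be a value of $f$ on $U_w\cap E$. Set
\[
\nu_w=p_w^{-1}\tau_w^{-1}\nu,\qquad N(\sigma)=\int(1+|y|)^{-d-1}d|\sigma|(y).
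\]
The sets $U_w$, $w\in\W'_\rho$, lie within $C\rho$ of $E$, and $f|_E$ is uniformly continuous. Hence there are numbers $\varepsilon(\rho)>0$, tending to $0$ with $\rho$, such that
\[
\sum_{w\in\W'_\rho}p_w|\nu_w-c_w\mu|(U)=\sum_{w\in\W'_\rho}|\nu-c_w\mu|(U_w)\le\varepsilon(\rho).
\]
By \eqref{eq:pack}, we also have $\sum_{w\in\W'_\rho}p_wN(\nu_w)\le C\|\nu\|$. Since $\sum_{w\in\W'_\rho}p_w\ge\mu(E)$, some $w\in\W'_\rho$ satisfies
\[
\varepsilon(\rho)^{-1}|\nu_w-c_w\mu|(U)+N(\nu_w)\le(1+C\|\nu\|)/\mu(E).
\]
Choose such words along a sequence $\rho\to0$ for which $c_w\to c\ne0$, $O_w\to g_0\in G$, and $\nu_w\to\nu_\infty$ vaguely. The bound on $N(\nu_w)$ gives $N(\nu_\infty)<\infty$, and convergence as tempered distributions. Moreover $\nu_\infty=c\mu$ on $U$.

We have $|\widehat{\nu_w}(\xi)|=p_w^{-1}|\widehat\nu(r_w^{-1}O_w\xi)|$, and $p_w\ge r_w^\beta$ for a fixed $\beta$. So $\widehat{\nu_w}\to0$ locally uniformly on $g_0^{-1}\Gamma$. Thus $\widehat{\nu_\infty}$ vanishes on $g_0^{-1}\Gamma$.

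\emph{Second blow-up.} Fix any word $w$. Set $\sigma=p_w^{-1}\tau_w^{-1}\nu_\infty$ and $g=O_w^{-1}g_0^{-1}$. Then $\sigma=c\mu$ on $U$, by \eqref{eq:cyl}, and $\widehat\sigma=0$ on $g\Gamma$. By \eqref{eq:m},
\[
p_a^{-k}\tau_a^{-k}\sigma=cm+p_a^{-k}\tau_a^{-k}(\sigma-cm).
\]
The measure $\sigma-cm$ has polynomial growth and vanishes on $\B_4$. Against a Schwartz function, the last term is therefore $O(p_a^{-k}r_a^{kl})$ for every $l$, and it tends to $0$. The Fourier transform of the left side vanishes on $O_a^{-k}g\Gamma$. Letting $k\to\infty$ along a sequence with $O_a^k\to I$, we get $\widehat m=0$ on $g\Gamma$.

The elements $g$ obtained in this way are dense in $G$. Hence $\widehat m$ vanishes on the open $G$-invariant cone $G\Gamma$, and $\Sigma$ lies in its complement.
\end{proof}

\subsection{Unique continuation along a subspace}

Set
\[
L=\{\eta\in\R^d:\Sigma+\R\eta=\Sigma\},\qquad V=L^\perp .
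\]
Both are $G$-invariant subspaces, and $L\subset\Sigma$. We shall see that $V$ is the set of flat vectors. Let $\pi$ be the orthogonal projection onto $L$; it commutes with $G$. Define the tubes $T_s=\{x:|\pi x|<s\}$.

\begin{lem}\label{lem:tube}
The support of $m$ is invariant under translations by $V$, and
\begin{equation}\label{eq:tube}
m(\tau_w(E))=p_w\,m(E)\quad\text{for all words $w$ and all Borel sets }E\subset T_4 .
\end{equation}
\end{lem}

\begin{proof}
Let $u$ be either $m$ or $m-p_w\tau_wm$. Then $\widehat u$ is supported in $\Sigma$. Also, $u$ is absolutely continuous with respect to a countable sum of copies of $\mu$. So Lemma \ref{lem:blow} applies at a dense set of points of $\supp u$. Since the wave front set is closed, Theorem \ref{thm:HK}(i) gives
\[
\Sigma\setminus\{0\}\subset\WF_x(u)\subset\WF^a_x(u)\subset\Sigma\setminus\{0\}\qquad\text{for all }x\in\supp u .
\]
By Theorem \ref{thm:HK}(ii), every exterior normal to $\supp u$ belongs to $L$. Lemma \ref{lem:via}, with $\Delta=\{v\}$ and $v\in V$, now shows that $\supp u$ is $V$-invariant.

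The measure $m-p_w\tau_wm$ vanishes on $U_w$, by \eqref{eq:cyl}. It therefore vanishes on $U_w+V=\tau_w(U+V)$, which contains $\tau_w(T_4)$.
\end{proof}

\subsection{From unique continuation to invariance}

Let $q=\dim V$. We first show that $m$ has nearly $q$-dimensional growth along $V$.

\begin{lem}\label{lem:mass}
For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $m(T_2\cap\B_R)\ge c_\varepsilon R^{q-\varepsilon}$ for all $R\ge1$.
\end{lem}

\begin{proof}
Since $0\in\supp m$, we have $m(\B_1)>0$, and Lemma \ref{lem:tube} gives $V\cap\B_1\subset K$. The sets $\tau_w(K)$, $w\in\W_\rho$, cover $K$ and have diameter at most $C\rho$. So at least $c\rho^{-q}$ of them meet $V$. For these words, the triples
\[
\bigl(r_w/\rho,\ O_w,\ \pi\tau_w(0)/\rho\bigr)
\]
lie in the fixed compact set $[r_{\min},1]\times G\times\overline{\B}_C$.

Fix $k\in\N$ and divide this compact set into small cells, whose number depends only on $k$. One cell contains the triples of a family $\mathcal F$ of at least $c_k\rho^{-q}$ words. For $w,w'\in\mathcal F$ set $h=\tau_w^{-1}\tau_{w'}$. Then
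\[
\pi h(x)=\frac{r_{w'}}{r_w}O_w^{-1}O_{w'}\pi x+r_w^{-1}O_w^{-1}\bigl(\pi\tau_{w'}(0)-\pi\tau_w(0)\bigr).
\]
If the cells are small enough, it follows that $|\pi h(x)-\pi x|\le1/k$ on $T_4$. Hence $h^j(\B_1)\subset T_2$ for $0\le j\le k$. We also have $|h(x)|\le C|x|+C/\rho$, and so $h^k(\B_1)\subset\B_{C_k/\rho}$.

Applying \eqref{eq:tube} to both $w$ and $w'$, we obtain
\[
m(h(E))=\frac{p_{w'}}{p_w}\,m(E)\qquad\text{whenever }E\subset T_4\text{ and }h(E)\subset T_4 .
\]
Iterate this $k$ times and use \eqref{eq:m}:
\[
(p_{w'}/p_w)^k\,m(\B_1)=m(h^k(\B_1))\le C_k\rho^{-\alpha}.
\]
Exchanging $w$ and $w'$ gives $p_{w'}/p_w\ge c_k\rho^{\alpha/k}$.

Now fix $w\in\mathcal F$. The sets $\tau_w^{-1}\tau_{w'}(\B_1)$, $w'\in\mathcal F$, are disjoint and lie in $T_2\cap\B_{C/\rho}$. Each has measure $(p_{w'}/p_w)m(\B_1)$. Hence $m(T_2\cap\B_{C/\rho})\ge c_k\rho^{-q+\alpha/k}$. Since $k$ and $\rho$ are arbitrary, the lemma follows.
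\end{proof}

\begin{lem}\label{lem:flat}
For every $v\in V$ we have $\partial_v\mu=0$ on $U$.
\end{lem}

\begin{proof}
Assume $q\ge1$. Let $R_0=1+\operatorname{diam}K$, and let $\kappa$ be the image of $m|_{\B_{R_0}}$ under $\pi$. Let $\lambda$ be the product of $\kappa$ with Lebesgue measure on $V$. It is a $V$-invariant Radon measure on $\R^d$.

For any word $w$, the set $\tau_w(T_2\cap\B_{1/r_w})$ lies in $\B_{R_0}$ and projects into $\B(\pi\tau_w(0),2r_w)$. So \eqref{eq:tube} and Lemma \ref{lem:mass} give
\[
\kappa\bigl(L\cap\B(\pi\tau_w(0),2r_w)\bigr)\ge c_\varepsilon\,p_w\,r_w^{\varepsilon-q}.
\]
The set $U_w\supset\B(\tau_w(0),4r_w)$ contains the product of this ball in $L$ with a ball of radius $r_w$ in $V$. Therefore, with new constants,
\begin{equation}\label{eq:low}
\lambda(U_w)\ge c_\varepsilon\,p_w\,r_w^\varepsilon\qquad\text{for all words $w$ and all }\varepsilon>0 .
\end{equation}

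Fix $\varepsilon>0$. By \eqref{eq:low} with $\varepsilon/2$, the positive numbers $\lambda(U_w)/(p_wr_w^\varepsilon)$ tend to infinity with the length of $w$. So they attain their minimum at some word $w_\varepsilon$. The measure
\[
\lambda_\varepsilon(E)=\lambda(\tau_{w_\varepsilon}(E))/\lambda(U_{w_\varepsilon})
\]
is $V$-invariant, and $\lambda_\varepsilon(U)=1$. By minimality, $\lambda_\varepsilon(U_w)\ge p_wr_w^\varepsilon$ for every $w$.

For words of a fixed length, the sets $U_w$ are disjoint subsets of $U$, and $\sum p_w=1$. Hence $\lambda_\varepsilon(U_w)\to p_w=\mu(U_w)$ as $\varepsilon\to0$, for every $w$. The diameters of the $U_w$ tend to $0$ with the length, so $\lambda_\varepsilon|_U\to\mu$ weakly. For $\varphi\in C_c^\infty(U)$ we conclude that $\int\partial_v\varphi\,d\mu=\lim_\varepsilon\int\partial_v\varphi\,d\lambda_\varepsilon=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:WF}]
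By Lemma \ref{lem:flat}, all vectors in $V$ are flat. Conversely, suppose $\partial_v\mu=0$ near a point $x\in K$. Then $\WF_x(\mu)\subset v^\perp$, by microlocal elliptic regularity \cite[Theorem 8.3.1]{Ho}. Lemma \ref{lem:blow} gives $L\subset\Sigma\subset v^\perp$, so $v\in V$. The last assertion is Lemma \ref{lem:blow}, since $V^\perp=L\subset\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i)$\Rightarrow$(ii). If $V^\perp$ missed the open convex cone $Q$, a separating hyperplane would give a nonzero vector in $V\cap[0,\infty)^d$. So $V^\perp$ meets $Q$, and hence $-Q$. For $\nu\in A^\perp$, Theorem \ref{thm:HK}(i) shows that $\WF_x(\widetilde\nu)$ misses $-Q$ for every $x$. By Theorem \ref{thm:WF}, $\widetilde\nu\perp\mu$.

Proposition \ref{prop:RS} gives (ii)$\Leftrightarrow$(iii)$\Rightarrow$(iv).

(iv)$\Rightarrow$(i). Suppose $v\in[0,\infty)^d$ is a flat unit vector. On some small cylinder with axis $v$, the measure $\mu$ is the image of $\kappa\times dt$ under $(y,t)\mapsto y+tv$. Here $\kappa\ne0$ is a positive measure on a hyperplane orthogonal to $v$, and $t$ ranges over an interval. Choose a Schwartz function $\varphi$ on $\R$ with $\widehat\varphi(0)=1$ and $\widehat\varphi(s)=0$ for $|s|\ge\one\cdot v$. Let $\nu_0$ be the image of $\kappa\times\varphi(t)\,dt$ on $\T^d$ under the same map.

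The total mass of $\nu_0$ is nonzero, and $\int e_{n+\one}\,d\nu_0=0$ for $n\in\N_0^d$. So totality fails in $L^2(|\nu_0|)$. But $|\nu_0|$ is absolutely continuous with respect to a countable sum of translates of $\mu_\T$ in the direction $v$.
\end{proof}

\begin{cor}
Let $\mu$ be a self-similar measure with the OSC. If $G$ acts irreducibly on $\R^d$, then $\mu$ is Riesz singular if and only if it is singular.
\end{cor}

\begin{proof}
Either $V=\{0\}$ or $V=\R^d$. In the first case $\mu$ is Riesz singular, and so it is singular, since $e_{\one}\,dx\in A^\perp$. In the second case $\mu$ has a locally constant density on $U$, and it is neither.
\end{proof}

\begin{rem}\label{rem:par}
Theorem \ref{thm:WF} does not extend to all affine systems. The image of Lebesgue measure on $[0,1]$ under $t\mapsto(t,t^2)$ is a self-affine measure with the OSC. It has no nonzero flat vector, yet its wave front set at an interior point of the arc is just the normal line.
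\end{rem}

\section{Overlaps, and porous sets}\label{sec:tan}

The results of this section use tangent measures in place of the exact blow-up $m$. We call a Radon measure $\nu$ \emph{moderate} if $|\nu|(\B_R)=O(R^d)$ as $R\to\infty$. Periodic measures are moderate.

\begin{lem}\label{lem:tan}
Let $\lambda$ be a positive moderate measure, and let $f_1,\dots,f_N$ be bounded Borel functions. For $\lambda$-a.e.\ $x$ there are radii $s_k\to0$ with the following properties. The measures $\lambda_k(E)=\lambda(x+s_kE)/\lambda(\overline\B(x,s_k))$ converge, vaguely and as tempered distributions, to a positive measure $\lambda_\infty\ne0$. For every $j$,
\[
\int|f_j(x+s_ky)-f_j(x)|\,(1+|y|)^{-d-2}\,d\lambda_k(y)\to0 .
\]
\end{lem}

\begin{proof}
By differentiation of measures, $\lambda$-a.e.\ $x$ is a Lebesgue point of each $f_j$, and $\Theta(s)=s^{-d-1}\lambda(\overline\B(x,s))\to\infty$ as $s\to0$. The function $\Theta$ is bounded on each interval $[\delta,\infty)$. Choose $s_k\ge1/k$ with $2\Theta(s_k)\ge\sup_{s\ge1/k}\Theta(s)$. Then $s_k\to0$, $\lambda_k(\overline\B_1)=1$, and $\lambda_k(\overline\B_R)\le2R^{d+1}$ for $R\ge1$. Pass to a vaguely convergent subsequence. The growth bound makes all tails uniformly small, and on bounded sets we use the Lebesgue point property.
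\end{proof}

\subsection{Systems with enough rotations}

The proof of the next lemma adapts the blow-up argument of De Philippis and Rindler \cite{DR}; compare also \cite{Br}.

\begin{lem}\label{lem:DR}
Let $\Gamma_1,\dots,\Gamma_N$ be open cones covering $\R^d\setminus\{0\}$. Let $\nu_j$ be moderate complex measures with $\widehat{\nu_j}=0$ on $\Gamma_j$. Then there is no positive singular measure $\sigma\neq0$ with $\sigma\ll|\nu_j|$ for all $j$.
\end{lem}

\begin{proof}
Suppose $\sigma$ exists, and let $Z$ be a Lebesgue null set carrying it. Set $\lambda=\sum|\nu_j|$ and $\nu_j=f_j\lambda$. Apply Lemma \ref{lem:tan} to $1_Z,f_1,\dots,f_N$, at a point $x\in Z$ where all $f_j(x)\ne0$. Take a Schwartz function $\chi\ge0$ with $\chi\ge1$ on $\overline\B_1$ and with $\widehat\chi$ compactly supported. The measures
\[
\sigma_k=\chi\,1_Z(x+s_k\,\cdot)\,\lambda_k,\qquad\sigma_{j,k}=\chi\,f_j(x)^{-1}f_j(x+s_k\,\cdot)\,\lambda_k
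\]
satisfy $\delta_k:=\sum_j\|\sigma_k-\sigma_{j,k}\|\to0$. Each $\sigma_k$ is singular.

The transform $\widehat{\sigma_{j,k}}$ is supported in $(\R^d\setminus\Gamma_j)+\supp\widehat\chi$. Choose a smooth partition of unity $1=\psi_0+\sum_j\psi_j$ as follows. The function $\psi_0\in C_c^\infty$ equals $1$ on a large ball. For $j\geq1$, the function $\psi_j$ is homogeneous of degree $0$ for large $\xi$, and its support misses the set just displayed. Then
\[
\sigma_k-\psi_0(D)\sigma_k=\sum_{j=1}^N\psi_j(D)(\sigma_k-\sigma_{j,k}).
\]
Convolve with an approximate identity. The multipliers $\psi_j(D)$ are of weak type $(1,1)$, and the mollifications of the singular measure $\sigma_k$ tend to $0$ almost everywhere. By Fatou's lemma,
\[
\bigl|\{|\psi_0(D)\sigma_k|>t\}\bigr|\le C\delta_k/t\qquad(t>0).
\]
So $\psi_0(D)\sigma_k\to0$ in measure. But these functions converge pointwise to $\psi_0(D)(\chi\lambda_\infty)$, whose integral is $\int\chi\,d\lambda_\infty>0$. This is a contradiction.
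\end{proof}

\begin{thm}\label{thm:rot}
Let $\mu$ be a self-similar measure, with no separation condition. Suppose the cones $\pm gQ$, $g\in G$, cover $\R^d\setminus\{0\}$. If $\mu$ is singular, then it is Riesz singular.
\end{thm}

In the plane, the hypothesis holds whenever $G$ contains a rotation through an angle that is not a multiple of $\pi/2$.

\begin{proof}
Let $\mathbb P$ be the product measure on $\Omega=B^\N$, let $\theta$ be the shift, and let $X(\omega)=\lim_n\tau_{\omega|_n}(0)$. Then $\mu=X\mathbb P$. Suppose $\mu$ is not singular to $\widetilde\nu$, for some $\nu\in A^\perp$. Choose a Borel set $E$ with $\mu(E)>0$ and $\mu|_E\ll|\widetilde\nu|$.

The right translations by the $O_b$ have no nontrivial common invariant set in $G$. By Kakutani's random ergodic theorem \cite{Ka}, the map $(\omega,g)\mapsto(\theta\omega,gO_{\omega_1})$ is therefore ergodic for $\mathbb P\times{}$Haar measure. Hence, for a.e.\ $\omega$, the set $\{O_{\omega|_n}:X(\theta^n\omega)\in E\}$ is dense in $G$. By compactness of the sphere, finitely many of the corresponding cones $\pm O_{\omega|_n}Q$ cover $\R^d\setminus\{0\}$.

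There are only countably many finite sets of words. So there are words $w_1,\dots,w_N$ whose cones $\pm O_{w_j}Q$ cover, and a set $\Omega_0$ of positive probability, such that each $\omega\in\Omega_0$ begins with every $w_j$ and has $X(\theta^{|w_j|}\omega)\in E$. The measure $\sigma=X(\mathbb P|_{\Omega_0})\le\mu$ is singular, and
\[
\sigma\le\tau_{w_j}(\mu|_E)\ll|\tau_{w_j}\widetilde\nu|\qquad\text{for all }j.
\]
The Fourier transform of $\tau_{w_j}\widetilde\nu$ vanishes on $-O_{w_j}Q$. That of its complex conjugate vanishes on $O_{w_j}Q$. This contradicts Lemma \ref{lem:DR}.
\end{proof}

\subsection{Peak-interpolation sets}

A segment is \emph{nonnegative} if it is parallel to a nonzero vector in $[0,\infty)^d$. The hypothesis below is porosity on lines \cite{Co,IV}, required only in these directions.

\begin{thm}\label{thm:por}
Let $E\subset\R^d$ be compact. Suppose there is $\delta>0$ such that every sufficiently short nonnegative segment $I$ contains a point at distance at least $\delta|I|$ from $E$. Then the image of $E$ in $\T^d$ is a peak-interpolation set.
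\end{thm}

\begin{proof}
Suppose $|\widetilde\nu|(E)>0$ for some $\nu\in A^\perp$. Apply Lemma \ref{lem:tan} to $\lambda=|\widetilde\nu|$ and the functions $d\widetilde\nu/d\lambda$ and $1_E$, at a point $x\in E$. The blow-ups of $\widetilde\nu$ converge to a nonzero multiple of $\lambda_\infty$. So $\widehat{\lambda_\infty}$ vanishes on $-Q$. Since $\lambda_\infty$ is real, it also vanishes on $Q$.

By Theorem \ref{thm:HK}, no exterior normal to $F=\supp\lambda_\infty$ lies in $Q$. Apply Lemma \ref{lem:via}, with $\Delta$ the convex hull of the standard basis vectors. We obtain a Lipschitz curve in $F$ with derivative in $\Delta$. At a point of differentiability, we find nonnegative segments $I$ of arbitrarily small length, all of whose points are within $o(|I|)$ of $F$.

On the other hand, fix any nonnegative segment $I$. For large $k$ there is $y_k\in I$ such that $x+s_k\B(y_k,\delta|I|)$ misses $E$. Then $\lambda_k(\B(y_k,\delta|I|))\to0$, by Lemma \ref{lem:tan} for $1_E$. Any limit point of the $y_k$ is thus at distance at least $\delta|I|$ from $F$. This is a contradiction.
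\end{proof}

\begin{cor}\label{cor:set}
Let $K$ be a self-similar set with the OSC. Assume that $d=2$, or that $G$ is finite. The image of $K$ in $\T^d$ is a peak-interpolation set if and only if $K$ contains no nonnegative segment.
\end{cor}

\begin{proof}
Length measure on a nonnegative segment is not Riesz singular, by Theorem \ref{thm:main}. This gives necessity.

For sufficiency, suppose that the hypothesis of Theorem \ref{thm:por} fails. Then there are nonnegative segments $I_k$ of length $\rho_k\to0$, all of whose points are within $\rho_k/k$ of $K$. By \eqref{eq:pack}, only boundedly many sets $\tau_w(K)$, $w\in\W_{\rho_k}$, come within $\rho_k$ of $I_k$. Rescale $I_k$ to a unit segment at the origin and pass to a limit. A nonnegative segment, with direction $v$ say, is then covered by finitely many images of $K$ under similarities with orthogonal parts in $G$. One of these closed sets contains a subsegment.

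So $K$ contains a segment with direction $gv$ for some $g\in G$, and hence segments with all the directions $O_wgv$. If $G$ is finite, one of these is $v$. If $d=2$ and $G$ is infinite, these directions are dense. In both cases $K$ contains a nonnegative segment.
\end{proof}

\begin{example}
The von Koch curve contains no segment, so it is a peak-interpolation set in any position. Its dimension exceeds $1$, and each of its linear projections is an interval. (Its porosity on lines is observed in \cite{IV}, by the rescaling argument used above.)
\end{example}

\section{Sierpinski sponges and random power series}\label{sec:sponge}

Let $M=\operatorname{diag}(N_1,\dots,N_d)$ with integers $N_j\ge2$, and let $B\subset\Z^d$ be finite. Let $b_1,b_2,\dots$ be independent random digits in $B$, with common weights $p_b>0$. The distribution $\mu$ of
\[
X=\sum_{k=1}^\infty M^{-k}b_k
\]
is the IFS measure of the maps $\tau_b(x)=M^{-1}(x+b)$. These maps need not be similarities, and overlaps are allowed. In this setting we can characterize totality in $L^2(\mu_\T)$ itself.

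\begin{thm}\label{thm:lat}
The following are equivalent:
\begin{enumerate}
\item $\{e_n\}_{n\in\N_0^d}$ is total in $L^2(\mu_\T)$.
\item $\mu$ is Riesz singular.
\item $\widehat\mu(n)\ne0$ for some $n\in\Z^d\cap Q$.
\item There is no nonzero $v\in[0,\infty)^d$ such that $\mu_\T$ is invariant under all translations by $tv$, $t\in\R$.
\end{enumerate}
\end{thm}

\begin{proof}
The function $\widehat\mu(\xi)=\prod_{j\ge1}\phi(M^{-j}\xi)$ is entire. Here $\phi(\xi)=\sum_bp_be^{-2\pi i\xi\cdot b}$ is $\Z^d$-periodic. So, for $n,n'\in\Z^d$,
\begin{equation}\label{eq:mix}
\widehat\mu(n+M^kn')=\widehat\mu(n'+M^{-k}n)\prod_{j=1}^k\phi(M^{-j}n)\ \xrightarrow[k\to\infty]{}\ \widehat\mu(n')\widehat\mu(n).
\end{equation}
In particular $\widehat\mu(Mn')=\widehat\mu(n')$. Let $S=\{n\in\Z^d:\widehat\mu(n)\ne0\}$, and let $L$ be its real linear span. Then $\mu_\T$ is invariant under $\R v$ exactly when $v\in L^\perp$.

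(iii)$\Rightarrow$(ii). Let $n\in S\cap Q$. The functions $e_{M^jn}$ all have mean $\widehat\mu(-n)\neq0$. By \eqref{eq:mix}, the covariance of $e_{M^in}$ and $e_{M^jn}$ tends to $0$ as $|i-j|\to\infty$. Hence
\[
\frac{1}{k\,\widehat\mu(-n)}\sum_{j=k}^{2k-1}e_{M^jn}\to1\quad\text{in }L^2(\mu_\T).
\]
A subsequence satisfies Proposition \ref{prop:RS}(ii).

(ii)$\Rightarrow$(i) is in Proposition \ref{prop:RS}.

(i)$\Rightarrow$(iv). If such a $v$ exists, then $\widehat\mu$ vanishes on $\Z^d\cap Q$. So $e_{-\one}$ is orthogonal to $e_n$ for all $n\in\N_0^d$.

(iv)$\Rightarrow$(iii). We first claim that a polynomial $P$ vanishing on $S$ vanishes on $L$. Let $n,n'\in S$. By \eqref{eq:mix}, $n+M^kn'\in S$ for large $k$. Now $P(n+M^kn')$ is a finite sum $\sum_lc_ll^k$ over positive integers $l$. It vanishes for large $k$, and so also for $k=0$. Thus $P(n+\cdot)$ vanishes on $S$ as well. By induction, $P$ vanishes on the group generated by $S=-S$. This group is a lattice in $L$, and the claim follows.

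By (iv) and separation, $L$ meets $Q$. Being spanned by integer vectors, $L$ contains a point $n'\in\Z^d\cap Q$. Suppose (iii) fails, and set $F(\xi)=\widehat\mu(n'+\xi)$. Let $n\in S$. For large $k$ we have $n+M^kn'\in Q$, while no factor $\phi(M^{-j}n)$ is zero. So \eqref{eq:mix} gives $F(M^{-k}n)=0$ for large $k$.

Group the Taylor series as $F=\sum_{l\ge1}F_l$, where the polynomial $F_l$ collects the monomials $\xi^\beta$ with $\prod_jN_j^{\beta_j}=l$. Then $\sum_ll^{-k}F_l(n)=0$ for large $k$, and $\sum_l|F_l(n)|<\infty$. A first nonzero term would dominate as $k\to\infty$, so $F_l(n)=0$ for all $l$. By the claim, each $F_l$ vanishes on $L$, and then so does $F$. But $F(-n')=\widehat\mu(0)=1$.
\end{proof}

For sponges, the condition can be read off from the weights.

\begin{thm}\label{thm:dig}
Assume $B\subset\prod_j\{0,\dots,N_j-1\}$. Then $\{e_n\}_{n\in\N_0^d}$ fails to be total if and only if there is a nonempty set $J\subset\{1,\dots,d\}$ such that:
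\begin{enumerate}
\item the bases $N_j$, $j\in J$, have a common value $N$;
\item the coordinates of a random digit with indices in $J$ are almost surely equal;
\item their common value is uniform on $\{0,\dots,N-1\}$ and independent of the other coordinates.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\one_J$ be the indicator vector of $J$. If (i)--(iii) hold, then $\mu_\T$ is invariant under $\R\one_J$, and Theorem \ref{thm:lat} applies.

Conversely, suppose totality fails. If some coordinate of the digit is constantly $N_j-1$, replace it by $0$. This affects neither $\mu_\T$ nor the conditions, and now $X\in[0,1)^d$ almost surely. Write $M^kX=D_k+R_k$, with integer part $D_k$ and fractional part $R_k$. These are independent, and $R_k$ has the law of $X$. Regard $D_k$ as an element of $\Z^d/M^k\Z^d$, with law $P_k$. Call a nonempty set $J$ \emph{admissible} if $P_k$ is invariant under addition of $\one_J$, for every $k$.

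\emph{An admissible set exists.} Keep the notation of the previous proof. By Theorem \ref{thm:lat}, there is a nonzero $v\in L^\perp\cap[0,1)^d$. Since $MS\subset S$, we also have $M^{-k}v\in L^\perp$. So $X+M^{-k}v$, reduced modulo $\Z^d$, has the law of $X$. This translation changes $(D_k,R_k)$ into
\[
\bigl(D_k+\one_{J(R')},\,R'\bigr),\qquad R'=R_k+v\bmod\Z^d,\quad J(y)=\{j:y_j<v_j\}.
\]
The new pair has the same law as the old one. Thus $D_k$ and $D_k+\one_{J(R')}$ are both independent of $R'$, and both have law $P_k$. Conditioning on $J(R')$ shows that every nonempty value that $J(X)$ takes with positive probability is admissible. Such a value exists, because $X_j$ is uniformly distributed when $v_j>0$.

\emph{A minimal admissible set $J$ satisfies \textup{(i)--(iii)}.} For $c\in B$, let $c'$ be $c+\one_J$ reduced modulo $M\Z^d$, and let $J_c=\{j\in J:c_j=N_j-1\}$. Invariance of $P_1$ gives $c'\in B$ and $p_{c'}=p_c$. We have $D_{k+1}=MD_k+b_{k+1}$, and
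\[
MD+c+\one_J=M(D+\one_{J_c})+c'.
\]
So invariance of $P_{k+1}$ gives $P_k(D+\one_{J_c})=P_k(D)$ for all $D$ and $k$. By minimality, $J_c$ is either empty or equal to $J$.

Apply this to $c,c',c'',\dots$. It shows that the progression $\{s\geq0:c_j+s\equiv-1\bmod N_j\}$ is the same for all $j\in J$. This proves (i) and (ii). The identity $p_{c'}=p_c$ then gives (iii).
\end{proof}

\begin{cor}\label{cor:plane}
In the setting of Theorem \ref{thm:dig} with $d=2$, totality holds except in two cases. Either one coordinate of the digit is uniform and independent of the other, or $N_1=N_2$ and the digit is uniform on the main diagonal.
\end{cor}

In the plane, the transition matrix $T$ of \cite[Section 6]{JST} has as its entry $T_{ij}$ the probability that the second coordinate of the digit is $j$, given that the first is $i$. The conjecture stated there asserts that totality holds if and only if the left Perron--Frobenius vector of $T$ is not constant. Both implications fail.

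\begin{example}
Let $M=3I$, and give equal weights to the six digits $(i,j)$ with $i\ne j$. Then $T$ is primitive and doubly stochastic, so its Perron--Frobenius vector is constant. By Corollary \ref{cor:plane}, totality holds. Both marginals are Lebesgue measure, so this measure is not slice singular in either order of the variables.

Next let $M=2I$, with $p_{(i,0)}=1/3$ and $p_{(i,1)}=1/6$ for $i=0,1$. The Perron--Frobenius vector is $(2/3,1/3)$, as it is for the Sierpinski gasket. By Corollary \ref{cor:plane}, totality fails.
\end{example}

\begin{rem}
It is essential that the weights are constant. Let
\[
P(x,y)=1+\tfrac14\cos2\pi(2x-y)+\tfrac14\cos2\pi(x-2y).
\]
The Riesz product $\prod_{k\ge0}P(10^kx,10^ky)$ is an IFS measure for $M=10I$, with the smooth place-dependent weights $P\circ\tau_b/100$. Each of its nonzero frequencies has coordinates of opposite signs, so totality fails. Yet it has the two independent frequencies $(2,-1)$ and $(1,-2)$, so it is invariant along no line.
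\end{rem}

\begin{rem}
If a self-similar measure has a nonzero nonnegative flat vector, Theorem \ref{thm:main} does not decide totality for that one measure. For instance, totality holds for length measure on a short horizontal segment, and it fails for a segment of length $1$. We also do not treat general self-affine systems (see Remark \ref{rem:par}), or overlapping systems outside Theorems \ref{thm:rot} and \ref{thm:lat}.
\end{rem}

\begin{question}
What replaces the space of flat vectors in Theorem \ref{thm:main}, for self-similar measures with arbitrary overlaps and a finite rotation group?
\end{question}

\end{document}
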